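# Covariance shrinkage with unknown mean can dominate the sample covariance for every distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shrinkage estimators improve on the sample covariance matrix asymptotically, or in finite samples under Gaussian or elliptical models. Outside these settings they can be worse. We show that, when the mean is unknown, this possibility can be removed entirely. From any list of covariance estimators we construct a single one whose Frobenius risk is strictly smaller than that of the unbiased sample covariance, for every sample size, every dimension and every non-constant distribution with four moments. In high dimension, its loss is asymptotically no larger than that of the best estimator in the list. In particular, it attains the linear shrinkage oracle of Ledoit and Wolf, without their third assumption. With known mean the corresponding statement is false: the only estimator that is never worse than the sample covariance is the sample covariance itself.

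## 1. Introduction and related work

The sample covariance matrix $S$ is inaccurate when the dimension $p$ is comparable to the number of observations $n$, and it is commonly replaced by a shrinkage estimator. Two kinds of guarantee support this practice.

The first is exact dominance under a model. It starts with James and Stein [1] and includes, for various losses, the Gaussian results of Haff [2] and Konno [3] and the elliptical results of Kubokawa and Srivastava [4].

The second is approximate optimality. Ledoit and Wolf proved it for linear shrinkage under moment conditions [5], and for non-linear shrinkage under an independent components model [6]. Oriol and Miot [7] extended the linear theory to an unknown mean. Their experiments also show that a non-linear estimator can deteriorate under heavy tails or when $p/n$ is near one. Finite-sample oracle inequalities exist for linear shrinkage of U-statistics [8] and for cross-validated selection among covariance estimators [9]. These need tail conditions and carry a positive remainder.

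Oriol and Miot ask whether the known-mean theory survives when the mean is estimated, and whether it is enough to replace $n$ by $n-1$. We show that the two problems differ in a basic way: with an unknown mean, both guarantees can hold at once, and the first needs no model. Our estimator $\Sigma^{\mathrm{safe}}$ satisfies
$$\mathbb E\|\Sigma^{\mathrm{safe}}-\Sigma\|^2\le(1-n^{-2})\,\mathbb E\|S-\Sigma\|^2$$
for all $n\ge2$, all $p$ and all distributions with four moments (Theorem 1). It also matches, asymptotically, any prescribed estimators fitted on all but $O(n^{3/4})$ observations (Theorem 2). These may be linear or non-linear shrinkage, thresholding, or anything else. With a known mean no such estimator exists (Theorem 3).

The inequality alone is easy, since $(1-n^{-2})S$ satisfies it. The difficulty is to keep it while moving far enough from $S$ to remove a fixed fraction of the risk. A validation sample cannot certify such a move for all distributions. As Bahadur and Savage observed for means [10], an event of probability $1/n$ can go unseen and shift the target arbitrarily. We bound the expected cost of these events and pay for it with two small corrections of $S$. The first uses the error caused by estimating the mean. It creates enough margin for the second, which down-weights extreme observations.

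Some ingredients are classical. Down-weighting large observations to reduce mean squared error goes back at least to Searls [11]. Sample splitting for covariance shrinkage is studied by Lam [12]. Our validation bound uses the inequality $\log(1+y)\ge y-y^2$ as in [13]. Theorem 3 is an instance of the stepwise Bayes argument of Meeden, Ghosh and Vardeman [14], included for contrast. To our knowledge, Theorems 1 and 2 and the lemmas behind them are new.

## 2. Notation, definitions and hypotheses

**Notation 1.** We observe iid copies $x_1,\dots,x_n$ of a random vector $x\in\mathbb R^p$ with covariance $\Sigma$ and finite fourth moment. The Euclidean norm is $|\cdot|$. For matrices, $\langle A,B\rangle=\operatorname{tr}(AB^\top)$, $\|A\|^2=\langle A,A\rangle$, and $\|A\|_{\rm op}$ is the operator norm. The loss used in [5, 7] is $\|\cdot\|^2/p$.

**Notation 2.** We put $\ell=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $n_0$ is a sufficiently large absolute constant. None of them depends on $p$ or on the distribution.

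**Remark 1.** Apart from the candidates of Definition 4, which are arbitrary, every statistic we form from the data is translation invariant. We therefore assume $\mathbb Ex=0$ in the analysis.

**Definition 1** (*Sample covariance and its risk*). Let $S=\frac1{n-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ and
$$t=\operatorname{tr}\Sigma,\qquad M=\mathbb E|x|^4,\qquad V=\mathbb E\|xx^\top-\Sigma\|^2=M-\|\Sigma\|^2,\qquad R=\mathbb E\|S-\Sigma\|^2.$$

We have the orthogonal decomposition
$$S-\Sigma=L-Q,\qquad L=\frac1n\sum_i(x_ix_i^\top-\Sigma),\qquad Q=\frac1{n(n-1)}\sum_{i\ne j}x_ix_j^\top. \tag{1}$$
It gives the following formula, which is Eq. (6) of [7]:
$$R=\frac Vn+\frac{t^2+\|\Sigma\|^2}{n(n-1)}. \tag{2}$$
The second term is the cost of estimating the mean. Since $\|\Sigma\|\le t$, (1) and (2) imply
$$V\le nR,\qquad t^2\le M\le V+t^2\le n^2R,\qquad \operatorname{Var}|x|^2\le V,\qquad \operatorname{Var}(\operatorname{tr}S)\le R. \tag{3}$$

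Dominance needs no further hypothesis. In the asymptotic statements, $p$ and the distribution depend on $n$, and we use one of two assumptions. The first puts no upper bound on $p$.

**Assumption 1.** The variables $|x|^4/t^2$ are uniformly integrable as $n$ varies, and $t^2/\|\Sigma\|^2\ge\sqrt n\,\ell^{13}$ for large $n$.

The second consists of the first two of the three assumptions in [5, 7].

**Assumption 2.** There are constants $K_1,K_2$ such that $p/n\le K_1$ and $\frac1p\sum_{i=1}^p\mathbb Ey_i^8\le K_2$, where $y_1,\dots,y_p$ are the coordinates of $x-\mathbb Ex$ in an orthonormal eigenbasis of $\Sigma$.

## 3. Theoretical results

The proofs are in the Appendix. We first note that linear shrinkage itself can be worse than $S$, even when $p=n\to\infty$.

**Remark 2.** Let $x$ be a Bernoulli$(3/n)$ multiple of the first basis vector $e_1$, and let $\kappa$ count the non-zero observations. For $\kappa\ge1$, the shrinkage intensity of the estimators LW_m and LW_s of [7] tends to $1/\kappa$. Thus $n$ times either estimator is $(\kappa-1)_+e_1e_1^\top+o(1)$. As $\kappa$ is asymptotically Poisson$(3)$, Fatou's lemma bounds the lower limit of $n^2$ times the risk from below by $4-7e^{-3}>3.65$. Meanwhile $n^2R\to3$.

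We begin by building a margin over $S$. Multiplying $S$ by a constant gains only a fraction of order $n^{-2}$ of the risk uniformly, because $V=0$ for a symmetric two-point distribution. Near such a distribution, however, the error $Q$ can be detected through the skewness of the sample.

**Definition 2** (*Skewness correction*). Let $g(y)=|y|y$ and $F(y)=yy^\top/|y|$, with $F(0)=0$. Let $A$ be the average of $g\big(x_i-\frac{x_j+x_k}2\big)$ over ordered triples of distinct indices.

**Lemma 1.** *For $n\ge n_0$, we have $\|F(A)\|\le\frac32\operatorname{tr}S$ and*
$$\mathbb E\langle F(A),S-\Sigma\rangle\le CR-c\,t^2n^{-3/2}.$$

This will allow a relative gain of nearly $n^{-3/2}$. We spend part of it on a correction whose gain is much larger when the risk comes from rare events.

**Definition 3** (*Tail correction*). For $y=(y_1,\dots,y_n)\in(\mathbb R^p)^n$ and $\theta\ge0$, let
$$N=\Big(\sum_i|y_i|^{2\ell}\Big)^{1/\ell},\qquad Z=(\theta^\ell+N^\ell)^{1/\ell},\qquad\Psi(y,\theta)=\sum_i\Big(\frac{|y_i|^2}{Z}\Big)^{\ell-1}y_iy_i^\top,$$
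with $\Psi=0$ if $Z=0$. Define
$$D=\frac1n\Psi\big((x_i-\bar x)_i,\ \ell^2\operatorname{tr}S\big).$$
For the analysis, when $t>0$, let $\Gamma$ be the value of $N^2(N/Z)^{\ell-1}$ at $y=(x_i)_i$ and $\theta=\ell^2t$. Put $J=n^{-2}\mathbb E\Gamma$.

The scalar $J$ measures the size of the extreme observations. Indeed $(N/Z)^{\ell-1}\ge\frac12$ when $N\ge\theta$, so
$$\mathbb E\max_i\,(|x_i|^2-\ell^2t)_+^2\le2n^2J. \tag{4}$$

**Lemma 2.** *For $n\ge n_0$ and $t>0$,*
$$\mathbb E\langle D,S-\Sigma\rangle\ge\frac J{6\ell}-\frac{C\ell^4R}n,\qquad \mathbb E\|D\|^2\le C\ell^2J+\frac{CR}n.$$

**Lemma 3** (*Corrected sample covariance*). *Let $\eta=n^{-3/2}\ell^{-2}$, $\gamma=n^{-1/2}\ell^{-7}$ and*
$$B=S-\eta\Big(S-\frac{F(A)}\ell\Big)-\gamma D.$$
*For $n\ge n_0$ and $t>0$,*
$$\mathbb E\|B-\Sigma\|^2\le(1-\eta)R-\frac{\gamma J}{4\ell},\qquad\mathbb E\|B-S\|^2\le\frac{CR}{\sqrt n}.$$

We now move from $B$ towards a candidate when a small validation sample supports the move.

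**Definition 4** (*Final estimator*). For $2\le n<n_0$, put $\Sigma^{\rm safe}=(1-n^{-2})S$. For $n\ge n_0$, let
$$m=\lceil n^{3/4}\rceil,\qquad n'=n-2m,\qquad r=\sqrt n\,\ell^{11}.$$
The *candidates* $\hat\Sigma_1,\dots,\hat\Sigma_k$, with $1\le k\le n^{1/10}$, are arbitrary measurable functions of $X'=(x_1,\dots,x_{n'})$ with values in the symmetric matrices. Let $S'$ be the sample covariance of $X'$.

1. Form the differences $z_i=(x_{2i-1}-x_{2i})/\sqrt2$ for $i\le\lfloor n'/2\rfloor$, and $z_i'=(x_{n'+2i-1}-x_{n'+2i})/\sqrt2$ for $i\le m$. Put
$$\tau=\frac{\operatorname{tr}S'}{\sqrt{nr\ell}},\qquad T=\Big(\sum_i|z_i|^4+n(\operatorname{tr}S')^2\Big)^{1/2}.$$
If $\tau=0$, set $\tilde\Sigma=B$ and go to step 4.

2. Let $\Delta_j$ be $\hat\Sigma_j-S'$ with its eigenvalues clipped to $[-\tau,\tau]$. With $\xi_j(z)=\min(1,T/|z|^2)\,z^\top\Delta_jz$, put
$$\Lambda_j=\frac1m\sum_{i=1}^m\Big(\xi_j(z_i')-\frac{\xi_j(z_i')^2}{2\tau T}\Big),\qquad G_j=2\Lambda_j-2\langle\Delta_j,B\rangle-\|\Delta_j\|^2.$$

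3. Take the first index $j$ maximizing $G_j$. Set $\tilde\Sigma=B+\Delta_j$ if
$$G_j\ge r\tau^2+42\,\ell\,\tau T/m, \tag{5}$$
and $\tilde\Sigma=B$ otherwise.

4. Obtain $\Sigma^{\rm safe}$ from $\tilde\Sigma$ by replacing its negative eigenvalues by zero.

Given the candidates, the estimator is computable in polynomial time. It is translation invariant, and equivariant under rotations and scaling, whenever they are.

**Lemma 4** (*Cost of wrong moves*). *For $n\ge n_0$, $t>0$ and any candidates,*
$$\mathbb E\|\Sigma^{\rm safe}-\Sigma\|^2\le\mathbb E\|B-\Sigma\|^2+\frac{C\ell^2J}r+\frac{CR}{n^6}.$$

The same scalar $J$ appears as a gain in Lemma 3 and as a cost in Lemma 4, and the gain is larger.

**Theorem 1** (*Dominance*). *For any candidates, every $n\ge2$, every $p\ge1$ and every distribution with finite fourth moment,*
$$\mathbb E\|\Sigma^{\rm safe}-\Sigma\|^2\le(1-n^{-2})\,\mathbb E\|S-\Sigma\|^2.$$

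This protection has no first-order cost in high dimension.

**Theorem 2** (*Asymptotic optimality*). *Under Assumption 1, for any candidates,*
$$\mathbb E\Big[\Big(\|\Sigma^{\rm safe}-\Sigma\|^2-\min\big\{\|S-\Sigma\|^2,\ \min_j\|\hat\Sigma_j-\Sigma\|^2\big\}\Big)_+\Big]=o(R).$$

**Corollary 1** (*Ledoit-Wolf setting*). *Under Assumption 2, the expectation in Theorem 2 is $o(p)$. Suppose in addition that the candidates include $wS'+(1-w)\frac{\operatorname{tr}S'}pI$ for $w\in\{0,\frac1h,\dots,1\}$, where $h\to\infty$. Then*
$$\frac1p\,\mathbb E\Big[\Big(\|\Sigma^{\rm safe}-\Sigma\|^2-\min_{\rho_1,\rho_2\in\mathbb R}\|\rho_1I+\rho_2S-\Sigma\|^2\Big)_+\Big]\to0.$$

The last minimum is the loss of the oracle $\Sigma^{**}$ of [5, 7]. Adding a non-linear shrinkage estimator to the list gives one estimator that is asymptotically as good as both, and that still satisfies Theorem 1.

With a known mean, dominance rules out any shrinkage.

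**Theorem 3** (*Known mean*). *Fix $n$ and $p$, and let $S_0=\frac1n\sum_ix_ix_i^\top$. Suppose that an estimator $\hat\Sigma$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|^2\le\mathbb E\|S_0-\Sigma\|^2$ for every finitely supported distribution with mean zero. Then $\hat\Sigma=S_0$ on every sample.*

**Remark 3.** Theorems 1 and 3 concern the usual unbiased estimator in each model, and the divisor matters. With unknown mean and $p=1$, the divisor $n+1$ gives an admissible estimator [14]. For any divisor $d\ge n-1$, the risk is at least $(\frac{n-1}d)^2R$. So the risk of $\Sigma^{\rm safe}$ never exceeds it by a factor larger than $(\frac d{n-1})^2$.

## 4. Conclusion

With an unknown mean, the high-dimensional gains of any covariance estimator are compatible with exact dominance of the sample covariance over all distributions with four moments. With a known mean, no gain is. The source of the difference is the second term of (2), which is negligible in the usual asymptotics.

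The result is theoretical. The threshold $n_0$ given by our proofs is very large, the logarithmic factors are not tuned, and we report no experiments. We do not know whether the effective rank $\sqrt n$ in Assumption 1 can be lowered, or whether the result extends to other losses.

## Appendix

In A.1–A.4 we assume $n\ge n_0$ and $t>0$ (Lemma 1 is trivial if $t=0$). For a random vector or matrix, $\operatorname{Var}$ is the expected squared distance to its mean. We use two standard facts.

- A U-statistic of order $d$ with kernel $\phi$ has variance at most $\frac dn\mathbb E|\phi|^2$ [15].
- For fixed vectors $v_i$ and independent symmetric signs $\epsilon_i$, we have $\mathbb P\big(|\sum\epsilon_iv_i|>y(\sum|v_i|^2)^{1/2}\big)\le2e^{-y^2/2}$ [16].

### A.1. Proof of Lemma 1

The average of $|x_i-\frac{x_j+x_k}2|^2$ over distinct triples is $\frac32\operatorname{tr}S$. This gives the first claim.

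The map $F$ is 3-Lipschitz, and $g'(y)=|y|I+F(y)$. Therefore
$$\|g'(y)\|_{\rm op}\le2|y|,\qquad|g(y+v)-g(y)-g'(y)v|\le2|v|^2. \tag{6}$$

Rescale so that $t=1$, and let $\epsilon_0$ be a small absolute constant. If $V>\epsilon_0$, then $\operatorname{Var}F(A)\le CM/n\le CR$ and $n^{-3/2}\le CR$. The claim then follows from Cauchy–Schwarz. Assume from now on that $V\le\epsilon_0$.

*Step 1: the distribution has two clusters.* For an independent copy $x'$, we have $\mathbb E\|xx^\top-x'x'^\top\|^2=2V$. So some fixed vector $u$ satisfies $\mathbb E\|xx^\top-uu^\top\|^2\le2V$. In particular $\big||u|^2-1\big|\le\sqrt{2V}$.

Let $s=1$ if $x^\top u\ge0$, and $s=-1$ otherwise. Put $a=x-su$. Then
$$\|xx^\top-uu^\top\|^2\ge\tfrac12|a|^2|x+su|^2,\qquad|x+su|\ge\max(|a|,|u|).$$
Hence $\mathbb E|a|^2+\mathbb E|a|^4\le CV$. With $\nu=\mathbb Es$, the identity $\nu u+\mathbb Ea=0$ gives $\nu^2\le CV$.

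Write
$$x=(s-\nu)d+\varepsilon,\qquad d=\frac{u+\mathbb E[sa]}{1-\nu^2},\qquad\varepsilon=a-\mathbb E[a\mid s].$$
For small $\epsilon_0$ we have $|\nu|\le\frac12$ and $\frac12\le|d|\le2$. Also $\mathbb E[\varepsilon\mid s]=0$ and $\mathbb E|\varepsilon|^2+\mathbb E|\varepsilon|^4\le CV$. Put $\hat d=d/|d|$ and $\lambda=|d|^2/2$.

*Step 2: $A$ measures the imbalance between the clusters.* Let $A_0$ be the value of $A$ when every $\varepsilon_i$ is replaced by zero. On signs, the symmetrization of the kernel $g(s_1-\frac{s_2+s_3}2)$ is $\frac12s_1s_2s_3-\frac16(s_1+s_2+s_3)$. Thus
$$A_0=\lambda(U-\bar s)\hat d,$$
where $U$ is the average of $s_is_js_k$ over distinct triples. Expanding each $s_i$ around $\nu$ gives
$$|\mathbb EU|=|\nu|^3\le CV,\qquad\operatorname{Var}U\le C(\nu^4/n+\nu^2/n^2+n^{-3})\le CR.$$

Apply (6) to the kernel of $A-A_0$. Its linear term has mean zero given the signs, so $|\mathbb E(A-A_0)|\le CV$. Also $\operatorname{Var}(A-A_0)\le CV/n$.

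Consequently there are a deterministic scalar $b_1$ and a deterministic vector $b_2\perp\hat d$, with $|b_1|+|b_2|\le CV$, such that
$$\mathbb E|A+\lambda\tilde A|^2\le CR,\qquad\text{where }\tilde A=w\hat d+b_2,\quad w=\bar s+b_1.$$
As $F(-\lambda\tilde A)=\lambda F(\tilde A)$, we obtain
$$\mathbb E\langle F(A),S-\Sigma\rangle\le\lambda\,\mathbb E\langle F(\tilde A),S-\Sigma\rangle+CR.$$

*Step 3: conditioning on the signs.* Let $\Sigma_\pm=\mathbb E[\varepsilon\varepsilon^\top\mid s=\pm1]$, so that $\|\Sigma_\pm\|\le CV$. Since $S$ is the average of $\frac12(x_i-x_j)(x_i-x_j)^\top$ over distinct pairs,
$$\mathbb E[S\mid s_1,\dots,s_n]=\frac n{n-1}(1-\bar s^2)\,dd^\top+\frac{1+\bar s}2\Sigma_++\frac{1-\bar s}2\Sigma_-.$$
Put $f(w)=\hat d^\top F(\tilde A)\hat d=w^2/\sqrt{w^2+|b_2|^2}$. We have $\bar s^2=w^2-2b_1\bar s-b_1^2$, and both $\bar s$ and $F(\tilde A)$ have variance at most $C/n$. The terms linear in $\bar s$ therefore contribute at most $CV/n$, and
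$$\mathbb E\langle F(A),S-\Sigma\rangle\le-\frac n{n-1}\lambda|d|^2\operatorname{Cov}(f(w),w^2)+CR. \tag{7}$$
The covariance is non-negative, because $f(w)$ is a non-decreasing function of $w^2$. If $V>n^{-1/2}$, then $n^{-3/2}\le R$ and we are done.

Suppose $V\le n^{-1/2}$, so that $|b_2|\le Cn^{-1/2}$. The atoms of $\bar s$ have spacing $2/n$ and probability at most $Cn^{-1/2}$. Hence, for a small absolute $c_0$ and an independent copy $w'$, the event $\big||w|-|w'|\big|\ge c_0n^{-1/2}$ has probability at least $\frac12$. For $0\le y'<y$, the monotonicity of $f(y)/y$ gives
$$(f(y)-f(y'))(y^2-y'^2)\ge\frac y{\sqrt{y^2+|b_2|^2}}\,(y-y')^3.$$
It follows that
$$\operatorname{Cov}(f(w),w^2)=\tfrac12\mathbb E\big[(f(w)-f(w'))(w^2-w'^2)\big]\ge cn^{-3/2}.$$
Inserting this in (7) proves the lemma. ∎

### A.2. Proof of Lemma 2

Let $D_0=\frac1n\Psi((x_i)_i,\ell^2t)$. Unless stated otherwise, $\Psi,N,Z$ are evaluated at this point. For any arguments,
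$$\|\Psi\|\le N(N/Z)^{\ell-1}\le Z.$$
In particular $\mathbb E\|D_0\|^2\le J$. We use $n^{1/\ell}=e$ repeatedly.

*Step 1: the term $L$.* Let $\Psi_{-i}$ be obtained by replacing $x_i$ by zero. Put $\omega_i=|x_i|^{2\ell}/Z^{\ell-1}$ and $\pi_i=1-\omega_i/Z$. This replacement multiplies $Z^\ell$ by $\pi_i$. So, for $x_i\ne0$,
$$\Psi-\Psi_{-i}=\omega_i\frac{x_ix_i^\top}{|x_i|^2}-\big(1-\pi_i^{1-1/\ell}\big)\Psi_{-i}.$$
The last term has norm at most $Z(\pi_i^{1/\ell}-\pi_i)$, which is at most $(1-1/\ell)\omega_i$ by concavity. Hence
$$\|\Psi-\Psi_{-i}\|\le2\omega_i,\qquad\langle\Psi-\Psi_{-i},x_ix_i^\top-\Sigma\rangle\ge\omega_i\big(|x_i|^2/\ell-2t\big). \tag{8}$$

If $|x_i|^2>4\ell t$, then $2t\le|x_i|^2/(2\ell)$. Otherwise, since $Z\ge\ell^2t$,
$$\omega_i\le4\ell t(4/\ell)^{\ell-1}\le n^{-3}t. \tag{9}$$
The power mean inequality gives $\sum_i\omega_i|x_i|^2\ge\Gamma/e$. As $\Psi_{-i}$ is independent of $x_i$, summing (8) gives
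$$\mathbb E\langle D_0,L\rangle\ge\frac J{2e\ell}-\frac{2t^2}{n^4}. \tag{10}$$

*Step 2: the term $Q$.* Let $O=\{|x|^2>4\ell t\}$ and $v=\mathbb E|x|^2\mathbf 1_O$. Then $\mathbb P(O)\le\frac12$ and $v\le t$. On $O$ we have $|x|^4\le4(|x|^2-t)^2$, so (3) gives $v\le V/t$. Thus $v^2\le V$.

The centered vector
$$\tilde x=\mathbb E[x\mid x\mathbf 1_O]=x\mathbf 1_O-\frac{\mathbb E[x\mathbf 1_O]}{\mathbb P(O^c)}\mathbf 1_{O^c}$$
satisfies $\mathbb E|\tilde x|^2\le2v$. Let $\tilde Q$ be $Q$ computed from the $\tilde x_i$. It is the conditional expectation of $Q$ given the vectors $x_i\mathbf 1_{O}(x_i)$, and
$$\mathbb E\|\tilde Q\|^2\le Cv^2/n^2\le CR/n.$$

Let $D_1$ be $D_0$ computed from the vectors $x_i\mathbf 1_O(x_i)$. Then $\mathbb E\langle D_1,Q-\tilde Q\rangle=0$. Removing the other observations one at a time, (8) and (9) give $\|D_0-D_1\|\le2n^{-3}t$. Therefore
$$|\mathbb E\langle D_0,Q\rangle|=\big|\mathbb E\langle D_0,\tilde Q\rangle+\mathbb E\langle D_0-D_1,Q-\tilde Q\rangle\big|\le C\sqrt{JR/n}+Ct^2/n^4. \tag{11}$$

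*Step 3: estimating the mean and the trace.* We have $\|\partial_\theta\Psi\|\le\ell$. If every $y_i$ moves with the same velocity $b$, differentiation and Hölder's inequality bound the norm of the derivative of $\Psi$ by
$$4\ell|b|\,Z^{1-\ell}\sum_i|y_i|^{2\ell-1}\le C\ell|b|\sqrt N\,(N/Z)^{\ell-1}, \tag{12}$$
with $N,Z$ evaluated at the current point.

Along the segment from $(x_i)_i$ to $(x_i-\bar x)_i$, the norm $\sqrt N$ changes by at most $\sqrt e\,|\bar x|$. There are two cases.

- If initially $|\bar x|\le\sqrt N/\ell$, then $N$ and $Z$ change by factors $1+O(1/\ell)$. So (12) is at most $C\ell|\bar x|\sqrt{\Gamma/Z}$ on the whole segment.
- Otherwise $\sqrt N\le C\ell|\bar x|$ on the segment, and (12) is at most $C\ell^2|\bar x|^2$.

Next change $\theta$ from $\ell^2t$ to $\ell^2\operatorname{tr}S$. With $\rho=|\bar x|/\sqrt Z\le1$, we get
$$\|D-D_0\|\le\frac{C\ell\rho\sqrt\Gamma}n+\frac{C\ell^3}n\big(|\bar x|^2+|\operatorname{tr}S-t|\big). \tag{13}$$
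We have $\mathbb E|\bar x|^4\le M/n^3+3t^2/n^2\le CR$. Together with (3), this proves the bound on $\mathbb E\|D\|^2$.

*Step 4: a bound involving $\rho$.* We show that
$$\mathbb E\big[\rho^2\|S-\Sigma\|^2\big]\le C\ell R/n. \tag{14}$$
Let $E_i$ be the event
$$\Big|\sum_{j\ne i}x_j\Big|>2\sqrt{nt}+\sqrt{6\ell}\,\Big(\Big(\sum_{j\ne i}|x_j|^2\Big)^{1/2}+2\sqrt{nt}\Big).$$
With probability at least $\frac12$, an independent sample $(x_j')$ satisfies both $|\sum_{j\ne i}x_j'|^2\le4nt$ and $\sum_{j\ne i}|x_j'|^2\le4nt$. The inequality for random signs, applied to the symmetric vectors $x_j-x_j'$, then gives $\mathbb P(E_i)\le4n^{-3}$.

Since $Z\ge\max(t,\max_j|x_j|^2)$, we have $\rho^2\le C\ell/n$ outside $E_i$. So the event $\{\rho^2>C\ell/n\}$ is contained in every $E_i$, and $E_i$ is independent of $x_i$. Now use $\rho\le1$ and $\|S-\Sigma\|^2\le2t^2+\frac8n\sum_i|x_i|^4$. This event contributes at most $Cn^{-3}M\le CR/n$, which proves (14).

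By (13), (14) and Cauchy–Schwarz,
$$|\mathbb E\langle D-D_0,S-\Sigma\rangle|\le C\ell^{3/2}\sqrt{JR/n}+C\ell^3R/n.$$
Combine this with (1), (10) and (11). The lemma follows from
$$C\ell^{3/2}\sqrt{JR/n}\le\Big(\frac1{2e}-\frac16\Big)\frac J\ell+\frac{C'\ell^4R}n.\qquad∎$$

### A.3. Proof of Lemma 3

Put $H=S-F(A)/\ell$. Lemma 1 and (3) give
$$\mathbb E\langle H,S-\Sigma\rangle\ge(1-C/\ell)R+c\,t^2n^{-3/2}/\ell,\qquad\mathbb E\|H\|^2\le4(t^2+R).$$
With Lemma 2,
$$\mathbb E\|B-S\|^2\le8\eta^2(t^2+R)+C\gamma^2(\ell^2J+R/n). \tag{15}$$
Expanding the square,
$$\begin{aligned}\mathbb E\|B-\Sigma\|^2-R\le{}&-\Big(2\eta-\frac{C\eta}\ell-\frac{C\gamma\ell^4}n-8\eta^2-\frac{C\gamma^2}n\Big)R\\&-\eta\Big(\frac{2c}{n^{3/2}\ell}-8\eta\Big)t^2-\gamma\Big(\frac1{3\ell}-C\gamma\ell^2\Big)J.\end{aligned}$$
Note that $\gamma\ell^4/n=\eta/\ell$. For $n\ge n_0$, the three brackets are at least $\eta$, $0$ and $1/(4\ell)$ respectively. This is the first claim.

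A risk is non-negative, so the first claim implies $\gamma J\le4\ell R$. Inserting this and $t^2\le n^2R$ in (15) gives the second. ∎

### A.4. Proof of Lemma 4

Step 4 of Definition 4 is the projection on a closed convex set containing $\Sigma$. It is therefore enough to study $\tilde\Sigma$, on the event $\tau>0$.

Let $z=(x-x')/\sqrt2$ be a fresh pair difference, so that $\mathbb Ezz^\top=\Sigma$. Put
$$u=\mathbb E[(|z|^2-T)_+\mid X'],\qquad q=\mathbb P(|z|^2>T\mid X'),\qquad\bar\xi_j=\mathbb E[\xi_j(z)\mid X'].$$
The true gain of move $j$ is
$$G_j^*=\|B-\Sigma\|^2-\|B+\Delta_j-\Sigma\|^2=G_j-2\big(\Lambda_j-\langle\Delta_j,\Sigma\rangle\big). \tag{16}$$

*Step 1: a pathwise bound.* We have $|\xi_j|\le\tau T$, and $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. Apply this with $y=\xi_j(z_i')/(2\tau T)$. The variable $W_j=m(\Lambda_j-\bar\xi_j)/(2\tau T)$ then satisfies $\mathbb E[e^{W_j}\mid X']\le1$. So $W=\max_jW_j$ satisfies
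$$\mathbb P(W>y\mid X')\le ke^{-y}. \tag{17}$$
Also $\bar\xi_j-\langle\Delta_j,\Sigma\rangle\le\tau u$. Let
$$Y=u+\frac{2TW}m-\frac{21\ell T}m.$$
If move $j$ is accepted, (5) and (16) give $-G_j^*\le2\tau Y-r\tau^2$. In every case, therefore,
$$\|\tilde\Sigma-\Sigma\|^2\le\|B-\Sigma\|^2+Y_+^2/r. \tag{18}$$

*Step 2: the unseen tail.* The threshold $T$ is at least the maximum of $\lfloor n'/2\rfloor\ge n/3$ independent copies of $|z|^2$. Hence
$$\mathbb P(q>30\ell/n)\le(1-30\ell/n)^{n/3}\le n^{-10}.$$

Let $\zeta=(|x|^2-\ell^2t)_+$, with copies $\zeta_1,\dots,\zeta_n$. We have $\mathbb P(\max_i\zeta_i>y)\ge\frac12\min(1,n\mathbb P(\zeta>y))$. So for any event $E$ of probability $q$, by (4),
$$\mathbb E\,\zeta\mathbf 1_E\le\int_0^\infty\min(q,\mathbb P(\zeta>y))\,dy\le2\Big(q+\frac1n\Big)\mathbb E\max_i\zeta_i\le C(1+nq)\sqrt J.$$
Now $|z|^2\le|x|^2+|x'|^2\le2\ell^2t+\zeta+\zeta'$, and $t=\mathbb E|z|^2\le T+u$. Thus
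$$u\le2\ell^2q\,(T+u)+C(1+nq)\sqrt J.$$
When $q\le30\ell/n$, this yields
$$u\le120\ell^3T/n+C\ell\sqrt J\le\ell T/m+C\ell\sqrt J.$$
Otherwise we use $u\le t$. It follows that
$$Y_+\le C\ell\sqrt J+t\,\mathbf 1_{\{q>30\ell/n\}}+2T(W-10\ell)_+.$$

By (17), $\mathbb E[(W-10\ell)_+^2\mid X']\le2n^{-9}$. By (3), $\mathbb ET^2\le CnM\le Cn^3R$. So $\mathbb EY_+^2\le C\ell^2J+Cn^{-6}R$, and (18) concludes the proof. ∎

### A.5. Proof of Theorem 1

If $t=0$, then $\Sigma^{\rm safe}=S=\Sigma=0$ almost surely. Assume $t>0$.

For $n<n_0$, put $\epsilon=n^{-2}\le\frac14$. By (2), $\epsilon\|\Sigma\|^2\le R/2$. The risk is
$$(1-\epsilon)^2R+\epsilon^2\|\Sigma\|^2\le\big(1-\tfrac32\epsilon+\epsilon^2\big)R\le(1-\epsilon)R.$$

For $n\ge n_0$, we have $\ell^2/r=\gamma/\ell^2$. Lemmas 3 and 4 bound the risk by
$$(1-\eta+Cn^{-6})R-\gamma J\Big(\frac1{4\ell}-\frac C{\ell^2}\Big)\le(1-n^{-2})R.\qquad∎$$

### A.6. Proof of Theorem 2

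In A.6 and A.7, constants may depend on the bounds in the assumptions.

Assumption 1 gives $M\le Ct^2$ and $\|\Sigma\|=o(t)$, so $R\asymp t^2/n$. Let $R'$ be the risk of $S'$. By symmetry, $\mathbb E\langle S'-\Sigma,S-\Sigma\rangle=R$. Thus (2) gives
$$\mathbb E\|S-S'\|^2=R'-R=o(R). \tag{19}$$

*Step 1: the selection is accurate.* Put $\Delta_0=0$, and put $\Delta_j=0$ for all $j$ when $\tau=0$. When $\tau>0$, the selection rule gives
$$\|\tilde\Sigma-\Sigma\|^2-\min_{0\le j\le k}\|B+\Delta_j-\Sigma\|^2\le r\tau^2+\frac{42\ell\tau T}m+2\sum_{j=1}^k|G_j-G_j^*|. \tag{20}$$
When $\tau=0$, the left side is zero.

We have $\mathbb E\tau^2\le Ct^2/(nr\ell)$ and $\mathbb ET^2\le Cnt^2$. The first two terms on the right therefore have expectations $O(R/\ell)$ and $O(R/\ell^5)$.

Both $|\xi_j(z)-z^\top\Delta_jz|$ and $\xi_j(z)^2/(2\tau T)$ are at most $\tau|z|^4/T$, and $\tau/T\le1/(n\sqrt{r\ell})$. By (16),
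$$\mathbb E\big[|G_j-G_j^*|\,\mathbf 1_{\{\tau>0\}}\big]\le\frac{Ct\,\mathbb E\tau}{\sqrt m}+\frac{Ct^2}{n\sqrt{r\ell}}\le Cn^{-1/8}R.$$
Since $k\le n^{1/10}$, the left side of (20) has expectation $o(R)$.

*Step 2: clipping is harmless.* Let $\delta$ be the distance from $\Sigma-S'$ to the set of symmetric matrices with operator norm at most $\tau$. We claim that $\mathbb E\delta^2=o(R)$.

Fix $b\ge1$. As in (1), write $S'-\Sigma=L_1+L_2-Q'$. Here $L_1$ is the average of $n'$ independent copies of the matrix $P$ obtained by centering $xx^\top\mathbf 1_{\{|x|^2\le bt\}}$. Then $\mathbb E\|Q'\|^2=o(R)$. By uniform integrability, $\mathbb E\|L_2\|^2\le\epsilon(b)R$, where $\epsilon(b)\to0$ as $b\to\infty$.

We have $\|P\|\le2bt$ and $0\preceq\mathbb EP^2\preceq bt\Sigma$. Expand the fourth powers and use $\operatorname{tr}(P_1P_2P_1P_2)\le\operatorname{tr}(P_1^2P_2^2)$. This gives
$$\mathbb E\operatorname{tr}L_1^4\le Cb^4\Big(\frac{t^4}{n^3}+\frac{t^2\|\Sigma\|^2}{n^2}\Big),\qquad\mathbb E\|L_1\|^4\le\frac{Cb^4t^4}{n^2}.$$

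The squared distance from $L_1$ to the set above is at most $\operatorname{tr}L_1^4/\tau^2$, and also at most $\|L_1\|^2$. Use the first bound when $\operatorname{tr}S'\ge t/2$. Use the second on the complementary event, which has probability at most $C/n$ by (3). The expected squared distance is then at most
$$Cb^4R\,\Big(\frac{r\ell}n+\frac{r\ell\,\|\Sigma\|^2}{t^2}+\frac1{\sqrt n}\Big)=o(R).$$
Letting $n\to\infty$ and then $b\to\infty$ proves the claim.

*Step 3: conclusion.* Clipping is the projection on this convex set, so it is 1-Lipschitz. Hence
$$\|\Delta_j-(\Sigma-S')\|\le\|\hat\Sigma_j-\Sigma\|+\delta.$$
Let $\mu=\min\{\|S-\Sigma\|,\min_j\|\hat\Sigma_j-\Sigma\|\}$ and $\delta'=\|B-S\|+\|S-S'\|+\delta$. Then
$$\min_{0\le j\le k}\|B+\Delta_j-\Sigma\|^2\le(\mu+\delta')^2\le\mu^2+2\delta'\|S-\Sigma\|+\delta'^2.$$
By Lemma 3, (19) and Step 2, $\mathbb E\delta'^2=o(R)$. Cauchy–Schwarz and Step 1 finish the proof. The argument applies equally along any subsequence. ∎

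### A.7. Proof of Corollary 1

Assumption 2 and Jensen's inequality give $\mathbb E|x|^8\le K_2p^4$ and $\operatorname{tr}\Sigma^4\le K_2p$. Hence $t\le Cp$ and $\|\Sigma\|^2\le Cp$. By Hölder's inequality,
$$\frac Rp\le\frac{CM}{np}\le C\,\frac pn\Big(\frac tp\Big)^{2/3}\le C.$$

Along a subsequence where $R/p\to0$, the first claim follows from Theorem 1. Along a subsequence where $R/p$ is bounded below, the last display gives $p\ge cn$ and $t\ge cp$. Assumption 1 then holds, and Theorem 2 applies. Every subsequence has a further subsequence of one of these two kinds, which proves the first claim.

For the second, write $P^\circ=P-\frac{\operatorname{tr}P}pI$ for any matrix $P$. Let
$$f(w)=\|wS^\circ-\Sigma^\circ\|^2,\qquad\chi=\langle S-\Sigma,\Sigma^\circ\rangle.$$
The oracle loss is $\min_{\mathbb R}f$. We have $f'(0)=-2(f(0)+\chi)$ and $f'(1)=2(f(1)+\chi)$. If the minimum is not attained in $[0,1]$, then $f'(0)>0$ or $f'(1)<0$, so $\min(f(0),f(1))<|\chi|$. In all cases,
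$$\min_{[0,1]}f\le\min_{\mathbb R}f+|\chi|.$$
The variance bound for U-statistics gives $\mathbb E\chi^2\le C\|\Sigma\|_{\rm op}^2M/n\le Cp^{5/2}/n=o(p^2)$.

Some candidate on the grid is at distance at most $(\min_{[0,1]}f)^{1/2}+\delta''$ from $\Sigma$, where
$$\delta''=\|S-S'\|+\|S'\|/h+|\operatorname{tr}S'-t|/\sqrt p.$$
By (3) and (19), which uses only (2), we have $\mathbb E\delta''^2=o(p)$. Also $\min_{[0,1]}f\le\|\Sigma\|^2\le Cp$. The second claim now follows from the first. ∎

### A.8. Proof of Theorem 3

We use induction on the number $d$ of distinct sets $\{v,-v\}$ met by the sample. Fix such sets $\{\pm v_1\},\dots,\{\pm v_d\}$. Let $P_q$ choose the $j$th set with probability $q_j$, and then a uniform element of it. This distribution has mean zero and covariance $\Sigma_q=\sum_jq_jv_jv_j^\top$.

If $d=1$, the risk of $S_0$ is zero, so $\hat\Sigma=S_0$ on these samples.

If $d>1$, the samples that miss one of the sets contribute nothing to the difference of the risks, by induction. For each other sample $X$, let $n_j\ge1$ be its counts. For all $q$,
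$$\sum_Xc_X\prod_jq_j^{n_j}\Big(\|\hat\Sigma-S_0\|^2+2\langle\hat\Sigma-S_0,S_0-\Sigma_q\rangle\Big)\le0,$$
where $c_X>0$ does not depend on $q$.

Integrate over the simplex against $\prod_jq_j^{-1}\,dq$. Each term is integrable. Under the Dirichlet$(n_1,\dots,n_d)$ law, the mean of $\Sigma_q$ is $S_0$, so the inner products vanish. What remains is a combination of the $\|\hat\Sigma-S_0\|^2$ with positive weights, and it is at most zero. Hence $\hat\Sigma=S_0$ on all these samples. ∎

## References

[1] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1 (1961).

[2] L.R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, Ann. Statist. 8 (1980).

[3] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009).

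[4] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, Ann. Statist. 27 (1999).

[5] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004).

[6] O. Ledoit, M. Wolf, Analytical nonlinear shrinkage of large-dimensional covariance matrices, Ann. Statist. 48 (2020).

[7] B. Oriol, A. Miot, Ledoit-Wolf linear shrinkage with unknown mean, arXiv (April 2023).

[8] S. Utpala, B.K. Sriperumbudur, Shrinkage estimation of higher-order Bochner integrals, Bernoulli 30 (2024).

[9] P. Boileau, N.S. Hejazi, M.J. van der Laan, S. Dudoit, Cross-validated loss-based covariance matrix estimator selection in high dimensions, arXiv:2102.09715.

[10] R.R.Bahadur, L.J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956).

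[11] D.T. Searls, An estimator for a population mean which reduces the effect of large true observations, J. Amer. Statist. Assoc. 61 (1966).

[12] C. Lam, Nonparametric eigenvalue-regularized precision or covariance matrix estimator, Ann. Statist. 44 (2016).

[13] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66 (2007).

[14] G. Meeden, M. Ghosh, S. Vardeman, Some admissible nonparametric and related finite population sampling estimators, Ann. Statist. 13 (1985).

[15] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948).

[16] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).
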